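# Entropic Causal Inference: A Short Proof of Graph Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients a pair of categorical variables in the direction that can be generated with less exogenous randomness. Compton, Greenewald, Katz and Kocaoglu proved that, in a causal graph with random mechanisms and low-entropy noise, this rule places every source before each of its descendants. This is enough to identify the graph. We give a short, self-contained proof of their theorem. The key observation is that once all mechanisms except those of the source's children are fixed, the states of the source are mapped to a descendant independently and with a common law. A single bivariate argument, consisting of a first-moment estimate and the bounded differences inequality, then covers every graph. For variables with $n$ states, the proof also tolerates total noise entropy $\theta\log\log n$ for any constant $\theta<1/2$.

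## 1. Introduction

To predict the effect of an intervention, one needs to know which variables cause which. A structural causal model records this in a directed acyclic graph, with each variable computed from its parents and a private source of noise (Pearl, 2009). Conditional independences in observational data determine at best an equivalence class of such graphs (Spirtes et al., 2000). Choosing within the class requires an assumption about the mechanisms or the noise.

*Entropic causal inference* (Kocaoglu et al., 2017) assumes that the noise has small entropy. This assumption ignores how states are labeled, so it suits categorical data. Compton et al. (2022) showed that it identifies whole graphs. Their main theorem says that a pairwise entropy comparison correctly orients every source against every one of its descendants, even when other nodes lie between them.

The obstacle in proving this is that a composition of uniformly random functions is not uniformly random: its values are dependent. The original proof follows this dependence through the graph, node by node. We remove it by conditioning. Our contributions are these:

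1. We give a short proof of bivariate identifiability for any random mechanism whose rows are i.i.d. and sufficiently spread out (Theorem 4.1). It includes the bivariate theorem of Compton et al. (2022).
2. We show that their main theorem follows by conditioning on all mechanisms except those of the source's children (Theorem 5.4). No assumption is added, and the entropy condition can be relaxed.
3. For completeness, we deduce that their peeling algorithm recovers the graph (Corollary 5.5).

Beyond elementary probability, the only result we use without proof is McDiarmid's inequality.

## 2. Related Work

Identifiability beyond the equivalence class is known for linear non-Gaussian models (Shimizu et al., 2006) and for additive noise models, both continuous (Hoyer et al., 2008) and discrete (Peters et al., 2011). Ni (2026) surveys the area. Kocaoglu et al. (2017) introduced the entropic approach and connected it to minimum-entropy couplings. Compton et al. (2020) proved the first Shannon-entropy guarantee, for two variables and noise of constant entropy.

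The closest work is Compton et al. (2022), which to our knowledge contains the only previous proof of the graph theorem. That proof colors the graph by a "Random Function Graph Decomposition" and inductively bounds two kinds of "related mass." It controls a "surplus" separately for three types of balls, and uses negative association to find many useful bins. A second induction shows that some of these bins survive to the target node. We need no coloring, related mass, surplus, negative association or survival argument.

We do keep several ideas from Compton et al. (2020, 2022). Both papers bound the reverse entropy by that of one conditional distribution. Both select a *plateau* of comparably likely causes and seek an effect that receives many of them under the most likely noise value. The 2022 paper also puts a threshold on joint probabilities, and uses low noise entropy to limit the influence of very likely causes.

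Two further ideas are classical. Viewing exchangeable variables as conditionally i.i.d. goes back to de Finetti, although our representation is explicit and needs no theorem. Proving existence by concentrating a count with bounded differences is familiar from random graphs (Bollobás, 1988).

## 3. Background and Notation

**Causal Graphs and Random Mechanisms:** A structural causal model (SCM) on a directed acyclic graph $G$ with node set $V$ consists of equations $X_i=f_i(\mathrm{Pa}_i,E_i)$, where $\mathrm{Pa}_i$ denotes the parents of $X_i$. As in Compton et al. (2022), there is no latent confounding: the noise variables $E_i$ are mutually independent. A *source* is a node without parents. A node does not count as its own ancestor or descendant.

The noise laws are fixed first, and the mechanisms $f_i$ are then drawn at random. We write $\mathbb P$ and $\mathbb E$ for this draw. The symbols $P$ and $H$ denote probability and entropy within the resulting model. *With high probability* means with $\mathbb P$-probability $1-O(n^{-\alpha})$ for every constant $\alpha>0$. Logarithms are to base 2.

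**Definition 3.1** ($(\alpha,\beta)$-support). A random variable has $(\alpha,\beta)$-support if it takes $\alpha$ or more values with probability at least $\beta$ each.

**The Entropic Criterion:** Let $\mathrm{MEC}(Y|X)$ be the least entropy of a variable $E$, independent of $X$, such that some equation $Y=f(X,E)$ reproduces the joint law of $(X,Y)$. The name stands for minimum-entropy coupling.

Suppose $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$, and let $P(Y=y)>0$. Then $H(X|Y=y)=H(g(y,\tilde E))\le H(\tilde E)$. Hence

$$\mathrm{MEC}(X|Y)\ \ge\ H(X|Y=y). \tag{1}$$

Since $H(Z)$ is an average of the numbers $-\log P(Z=z)$, we also have

$$\max_z P(Z=z)\ \ge\ 2^{-H(Z)}. \tag{2}$$

**Bounded Differences:** Let $N$ be a real function of finitely many independent random variables. Suppose that changing only the $j$-th variable changes $N$ by at most $d_j$. McDiarmid's inequality (McDiarmid, 1989) states that, for $t>0$,

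$$\mathbb P(N\le \mathbb E N-t)\ \le\ \exp\Big(-2t^2\Big/\sum\nolimits_j d_j^2\Big). \tag{3}$$

## 4. Identifiability for Cause-Effect Pairs with Independent Rows

We view a mechanism $F$ as a table whose *row* $x$ is the function $F(x,\cdot)$. To apply a bivariate result inside a graph, we must allow entries that are non-uniform and arbitrarily dependent within a row.

**Theorem 4.1.** *Fix $c,\varepsilon\in(0,1/2)$, and let $n$ be sufficiently large in terms of $c$ and $\varepsilon$. Let $X\in[n]$ have $\big(cn,\frac{c}{n\log n}\big)$-support. Let $E$ be a finitely valued variable, independent of $X$, with $H(E)\le\log\log n$, and let $e^*$ be a most likely value of $E$. Let $F$ be a random mechanism with values in $[n]$ such that*

1. *the rows $F(x,\cdot)$, $x\in[n]$, are i.i.d.;*
2. *$\mathbb E\,|\{F(x,e^*):x\in[n]\}|\ge cn$.*

*Then, with probability at least $1-\exp(-n^{1/4})$, the variable $Y=F(X,E)$ satisfies*

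$$\mathrm{MEC}(X|Y)\ \ge\ (1-2\varepsilon)\log\log n-H(E).$$

A uniformly random $F$ meets both conditions, since the expectation in condition 2 is then $n\big(1-(1-1/n)^n\big)\ge n/2$. The bivariate theorem of Compton et al. (2022, Theorem 4.1) is therefore a special case.

**Proof overview for Theorem 4.1.** Consider the matrix of joint probabilities $P(X=x,Y=y)$. We look for a column with no entry above a threshold $\tau$ and many entries not far below it. By (1) and (2), one such column proves the theorem.

The few very likely states of $X$ put an entry above $\tau$ in only $o(n)$ columns, because $H(E)$ is small. We fix their rows. By independence of the other rows, each of $\Omega(n)$ columns has the required form with probability at least $n^{-o(1)}$. None of these other rows affects many columns, so (3) shows that such a column exists. Appendix A gives the full proof.

## 5. Learning Graphs by Reduction to Pairs

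The next two definitions and the assumption are those of Compton et al. (2022).

**Definition 5.1** (Source-pathwise oracle). A rule for orienting pairs of nodes is *source-pathwise* for $G$ if it outputs $X\to Y$ whenever $X$ is a source and $Y$ is a descendant of $X$.

**Definition 5.2** (MEC oracle). On input the law of $(X,Y)$, the *MEC oracle* outputs $X\to Y$ when $\mathrm{MEC}(Y|X)<\mathrm{MEC}(X|Y)$. In all other cases it outputs $Y\to X$.

**Assumption 5.3** (Low entropy). The SCM has $|V|=O(1)$ nodes, with $X_i\in[n]$ and $E_i\in[m]$. Each $E_i$ has entropy $o(\log\log n)$ and $\big(\Omega(n),\Omega(\frac1{n\log n})\big)$-support. The mechanisms $f_i:[n]^{|\mathrm{Pa}_i|}\times[m]\to[n]$ are independent and uniformly random.

The first sentence of the following statement is their main result (Compton et al., 2022, Theorem 5.4).

**Theorem 5.4.** *Under Assumption 5.3, with high probability the MEC oracle is source-pathwise for $G$. More precisely, put $h=\sum_iH(E_i)$ and fix $\varepsilon\in(0,1/2)$. For large $n$, with probability at least $1-\exp(-n^{1/5})$, every source $X$ and every descendant $Y$ of $X$ satisfy*

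$$\mathrm{MEC}(Y|X)\le h\qquad\text{and}\qquad \mathrm{MEC}(X|Y)\ge(1-2\varepsilon)\log\log n-h. \tag{4}$$

The only entropy bound used in proving (4) is $h\le\log\log n$. Taking $\varepsilon$ small, the oracle therefore remains source-pathwise when $h\le\theta\log\log n$ for a constant $\theta<1/2$.

**Proof overview for Theorem 5.4.** Ignore the noise for a moment. On the line $X\to Z\to Y$, the state $x$ is sent to $f_Y(f_Z(x))$. On the diamond with middle nodes $Z$ and $W$, it is sent to $f_Y(f_Z(x),f_W(x))$. The original proof handles these two graphs by different arguments and combines the arguments through its coloring. In both graphs, however, the images of different states are dependent only because they share $f_Y$. Once $f_Y$ is fixed, they are i.i.d.

The same holds in every graph. Only the children of $X$ read the value $x$, and different values of $x$ use disjoint parts of the children's tables. Fixing all other mechanisms thus gives condition 1 of Theorem 4.1. For condition 2, we follow one directed path from $X$ to $Y$. Each mechanism on it keeps at least a quarter of the distinct values that we track. Appendix B gives the full proof.

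### 5.1. Recovering the Graph by Peeling

The peeling algorithm of Compton et al. (2022) builds a list $C$ of nodes, initially empty, by repeating the following round.

1. Mark every node outside $C$ as a candidate.
2. Go through the pairs of distinct nodes that are both still candidates. Skip a pair if it is independent given $C$, or was found independent in an earlier round. Otherwise, query the oracle given $C$ and unmark the head of the returned arrow.
3. Append the remaining candidates to $C$.

When all nodes are listed, the algorithm draws an edge from $X_i$ to a later node $X_j$ exactly when the two are dependent given the other predecessors of $X_j$. An oracle query "given $C$" may use any value of $C$ that has positive probability.

**Corollary 5.5** (Compton et al., 2022, Corollary 5.7). *Under Assumption 5.3, peeling with the MEC oracle outputs $G$ with high probability.*

Appendix C proves this, including the dependence properties that the tests require.

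## 6. Conclusion

Entropic identifiability for graphs reduces to a bivariate statement about tables with i.i.d. rows. The graph enters only through the children of the source and a single directed path. Our argument stops at total noise entropy $\frac12\log\log n$, and it draws its lower bound on a column's mass from one noise value. Experiments in Compton et al. (2020, 2022) suggest that the criterion tolerates much more noise, and we leave that regime open.

## A. Proof of Theorem 4.1

### A.1. Proof Outline

We call the states of $Y$ *columns*. We define good columns and check that one suffices. We then fix the heavy rows, bound the expected number of good columns from below, and apply (3).

Write $L=\log n$ and $p(x)=P(X=x)$. All asymptotic estimates in this appendix are uniform once $c$ and $\varepsilon$ are fixed.

### A.2. Complete Proof

**One good column suffices.** The range $[c/(nL),1]$ is covered by at most $2L$ intervals $[s,2s)$ with $s\ge c/(nL)$. By the support assumption, there are such an $s$ and a set $S$ of states with

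$$|S|\ge \frac{cn}{2L},\qquad s\le p(x)<2s\quad\text{for all }x\in S.$$

Set $\tau=sL^{\varepsilon}$ and $k=\lceil L^{1-\varepsilon}\rceil$. Then

$$1/\tau\ \le\ nL^{1-\varepsilon}/c. \tag{5}$$

We say that row $x$ *blocks* the columns in

$$B_x=\{y:\ p(x)\,P(F(x,E)=y)>\tau\}.$$

This set depends only on row $x$ and has at most $p(x)/\tau$ elements. It is empty for $x\in S$, since $2s\le\tau$.

Call $y$ *good* if no row blocks it and $F(x,e^*)=y$ for at least $k$ states $x\in S$. By (2), $P(E=e^*)\ge2^{-H(E)}$, so a good $y$ has $P(Y=y)\ge ks2^{-H(E)}$. Therefore

$$\max_xP(X=x\mid Y=y)\ \le\ \frac{\tau}{ks2^{-H(E)}}\ \le\ 2^{H(E)}L^{2\varepsilon-1}.$$

By (1) and (2), this gives $\mathrm{MEC}(X|Y)\ge(1-2\varepsilon)\log L-H(E)$, as required. It remains to find a good column.

**Heavy rows block few columns.** Call $x$ *heavy* if $p(x)>n^{-1/3}$, and *light* otherwise. There are at most $n^{1/3}$ heavy states. Every state in $S$ is light, since $2s\le2/|S|\le 4L/(cn)$.

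Whatever row $x$ is, the variable $F(x,E)$ has entropy at most $H(E)\le\log L$. At most $n^{1/3}$ of its values have probability above $n^{-1/3}$. Each other value has probability $q$ with $\log(1/q)\ge L/3$, so these other values have total probability at most $3(\log L)/L$. Every member of $B_x$ has probability above $\tau/p(x)$. Hence

$$|B_x|\ \le\ n^{1/3}+\frac{p(x)}{\tau}\cdot\frac{3\log L}{L}.$$

Summing over heavy $x$ and using (5), the heavy rows block at most

$$n^{2/3}+\frac{3n\log L}{cL^{\varepsilon}}=o(n)$$

columns. From now on, condition on arbitrary values of the heavy rows. The light rows remain i.i.d. with their original law.

**Many good columns are expected.** For a light $x$, define

$$\nu(y)=\mathbb P\big(F(x,e^*)=y\big),\qquad \mu(y)=\mathbb E\big[P(F(x,E)=y)\big].$$

Both are probability distributions on $[n]$, and neither depends on $x$. Condition 2 and a union bound give

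$$cn\ \le\ \sum_y\min\{1,n\nu(y)\}\ \le\ \Big|\Big\{y:\nu(y)\ge\frac c{2n}\Big\}\Big|+\frac{cn}2 .$$

So at least $cn/2$ columns have $\nu(y)\ge c/(2n)$. At most $cn/4$ columns have $\mu(y)>4/(cn)$, and $o(n)$ are blocked by heavy rows. This leaves at least $cn/8$ columns $y$ that no heavy row blocks and that satisfy

$$\nu(y)\ge \frac c{2n},\qquad \mu(y)\le\frac4{cn}.$$

Fix such a $y$. It is good if the following two events occur. They involve disjoint sets of rows, so they are independent.

*(a) At least $k$ states $x\in S$ have $F(x,e^*)=y$.* The number of such states stochastically dominates a binomial variable with parameters $|S|$ and $c/(2n)$. The event thus has probability at least

$$\binom{|S|}{k}\Big(\frac c{2n}\Big)^k\Big(1-\frac c{2n}\Big)^{n}\ \ge\ \frac12\Big(\frac{c|S|}{2nk}\Big)^k\ \ge\ \frac12\Big(\frac{c^2}{4Lk}\Big)^k\ =\ n^{-o(1)}.$$

The last step holds because $k\log L=o(L)$.

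*(b) No light row outside $S$ blocks $y$.* Put $\lambda=4L^{1-\varepsilon}/c^2$. For light $x$, Markov's inequality and (5) give

$$\mathbb P(y\in B_x)\ \le\ \frac{p(x)\mu(y)}{\tau}\ \le\ \lambda p(x)\ \le\ \frac12 .$$

The rows are independent, and $1-t\ge4^{-t}$ on $[0,1/2]$. The event thus has probability at least

$$\prod_x4^{-\lambda p(x)}=4^{-\lambda}=n^{-o(1)}.$$

Let $N$ be the number of good columns. Multiplying the two bounds and summing over the chosen columns gives $\mathbb EN\ge n^{1-o(1)}$.

**A good column exists.** Replacing a light row $x$ can change whether $y$ is good only if $y$ lies in the old or the new set $B_x\cup\{F(x,e^*)\}$. So it changes $N$ by at most $d_x=2+2p(x)/\tau$. Since $\sum_{x\text{ light}}p(x)^2\le n^{-1/3}$, inequality (5) gives

$$\sum_{x\text{ light}}d_x^2\ \le\ 8n+\frac{8n^{-1/3}}{\tau^2}\ \le\ n^{5/3+o(1)}.$$

Applying (3) with $t=\mathbb EN$, we obtain

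$$\mathbb P(N=0)\ \le\ \exp\big(-n^{1/3-o(1)}\big)\ \le\ \exp(-n^{1/4}).$$

This holds for every value of the heavy rows, so it holds unconditionally. ∎

## B. Proof of Theorem 5.4

### B.1. Proof Outline

We first show that linearly many distinct values reach the end of any directed path. We then fix all mechanisms except those of the source's children and verify the hypotheses of Theorem 4.1.

Again write $L=\log n$. By Assumption 5.3, there is a constant $a\in(0,1/4]$ such that each $E_i$ has a set $A_i$ of $\lceil an\rceil$ values, each of probability at least $a/(nL)$. Put

$$\delta=a4^{-|V|},\qquad \rho=|V|\exp(-\delta n/8).$$

### B.2. Complete Proof

**Distinct values along a path.**

**Lemma B.1** (Random images). *Let $0<r\le n$, let $D$ be a finite set with $|D|\ge r$, and let $\phi:D\to[n]$ be uniformly random. Then $|\phi(D)|\ge r/4$ except with probability at most $\exp(-r/8)$.*

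*Proof.* We may assume $|D|=b=\lceil r\rceil\le n$. The $j$-th point repeats an earlier value with probability at most $(j-1)/n$. Hence $\mathbb E|\phi(D)|\ge b-\binom b2/n\ge b/2$. Apply (3) with $d_j=1$ and $t=b/4$. ∎

**Lemma B.2** (Spread). *Let $Y$ be a descendant of $X_i$. Before drawing the mechanisms, fix values for all noise variables except $E_i$. Except with probability at most $\rho$, the node $Y$ takes at least $\delta n$ values as $E_i$ runs through $A_i$.*

*Proof.* Take a directed path $X_i=Z_1\to\dots\to Z_\ell=Y$, where $\ell\le|V|$. We show successively that $Z_t$ takes at least $an/4^t$ values.

Condition on the mechanisms of the ancestors of $Z_t$. This fixes the set of inputs at which the mechanism of $Z_t$ is evaluated, and leaves that mechanism uniform. If the earlier steps succeeded, there are at least $an/4^{t-1}$ distinct inputs, because one input coordinate is $Z_{t-1}$ (or $E_i$, when $t=1$). By Lemma B.1, step $t$ then fails with probability at most $\exp(-\delta n/8)$. Sum over $t$. ∎

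**The forward direction.** Fix a source $X=X_i$ and a descendant $Y$. Let $E=(E_j)_{j\ne i}$, and let $e^*$ be a most likely value of $E$. For every $x\in[n]$, let $F(x,e)$ be the value of $Y$ obtained by setting $X=x$ and $E=e$ and evaluating the other equations in topological order.

Then $Y=F(X,E)$, and $E$ is independent of $X=f_i(E_i)$. Hence $\mathrm{MEC}(Y|X)\le H(E)\le h$. In particular, $H(E)\le\log\log n$ for large $n$.

**Conditioning makes the rows i.i.d.** Let $\Gamma$ consist of the mechanisms of all nodes that are not children of $X$. It includes $f_i$, so it determines the law of $X$.

For each $x$, let $\Phi_x$ be the tuple of functions obtained from the children's mechanisms by setting their argument $X$ to $x$. The tuples $\Phi_1,\dots,\Phi_n$ consist of disjoint sets of independent uniform table entries. They are therefore i.i.d. and independent of $\Gamma$.

In the computation of $F(x,\cdot)$, the value $x$ is used only as an argument of the children's mechanisms. Thus

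$$F(x,\cdot)=\Psi(\Gamma,\Phi_x)$$

for a deterministic map $\Psi$ that is the same for every $x$. Given $\Gamma$, the rows of $F$ are i.i.d.

**The reverse direction.** Let $\mathcal W$ be the event that $F(f_i(u),e^*)$ takes at least $\delta n$ values as $u$ runs through $A_i$. Lemma B.2 gives $\mathbb P(\mathcal W)\ge1-\rho$. By Markov's inequality, $\mathbb P(\mathcal W\mid\Gamma)\ge1/2$ except on a set of $\Gamma$ of probability at most $2\rho$. Fix any $\Gamma$ outside this set.

- The event $\mathcal W$ can occur and $f_i$ is fixed, so $|f_i(A_i)|\ge\delta n$. Hence $X$ has $\big(\delta n,\frac a{nL}\big)$-support.
- On $\mathcal W$, the set $\{F(x,e^*):x\in[n]\}$ has at least $\delta n$ elements. Its expected size given $\Gamma$ is therefore at least $\delta n/2$.

So Theorem 4.1 applies conditionally on $\Gamma$, with $c=\delta/2$, and gives the second inequality in (4).

A union bound over the pairs $(X,Y)$ bounds the total failure probability by

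$$|V|^2\big(2\rho+\exp(-n^{1/4})\big)\ \le\ \exp(-n^{1/5})$$

for large $n$. Finally, $h=o(\log\log n)$, so (4) implies $\mathrm{MEC}(Y|X)<\mathrm{MEC}(X|Y)$. ∎

*Remark.* The proof also covers unequal alphabet sizes in $[\gamma n,n]$, for a constant $\gamma>0$. Appendix A uses only that there are at most $n$ rows and at most $n$ columns. Lemma B.1 needs only a codomain with at least $r$ elements, which is ensured by taking $a\le\gamma/4$.

## C. Proof of Corollary 5.5

We keep the notation of Appendix B.

**Ancestors and descendants are dependent.** Let $X_j$ be a descendant of $X_i$. Fix the noise variables other than $E_i$ at their most likely joint value, which has probability at least $2^{-h}\ge1/L$. With these values fixed, $X_j$ is a function of $X_i$.

Except with probability $\rho$, Lemma B.2 gives at least $\delta n$ pairs $(x,y)$ with distinct $y$'s, and hence distinct $x$'s, such that $P(X_i=x,X_j=y)\ge a/(nL^2)$. If $X_i$ and $X_j$ were independent, the Cauchy–Schwarz inequality over these pairs would give

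$$\delta n\sqrt{\frac a{nL^2}}\ \le\ \sum_{(x,y)}\sqrt{P(X_i=x)P(X_j=y)}\ \le\ 1.$$

This is false for large $n$.

**Conditioning on the listed nodes.** Let $C$ be a set of nodes containing the parents of each of its members, and let $z$ assign states to $C$. Substituting $z$ into the remaining mechanisms gives an SCM on $G-C$. For fixed $(C,z)$, it satisfies Assumption 5.3.

The nodes in $C$ depend only on the noise variables of $C$. So whenever $P(C=z)>0$, this SCM generates the conditional law of the other nodes given $C=z$. There are at most $(n+1)^{|V|}$ pairs $(C,z)$. With high probability, the conclusions of Theorem 5.4 and of the previous step therefore hold in all of these models at once.

**The list is a topological order.** Suppose that the current list $C$ contains the parents of its members. A source of $G-C$ is independent of each of its non-descendants given $C$, and the oracle orients it correctly against each descendant. So it stays marked.

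Any other node of $G-C$ descends from such a source. The two are dependent in this round. They were also dependent in every earlier round, since the connecting path was present then. So that node becomes unmarked. Each round thus appends exactly the sources of $G-C$, and by induction the final list is a topological order. Number the nodes in this order.

**The edges are correct.** With high probability, the following hold for every node $X_j$ and all parent configurations $u\ne u'$:

1. $f_j(u,E_j)$ takes at least $an/4$ values with positive probability;
2. $f_j(u,E_j)$ and $f_j(u',E_j)$ have different laws.

The first property follows from Lemma B.1. For the second, reveal all of $f_j$ except the entries $f_j(u',e)$ with $e\in A_j$. Let $T$ be the set of states at which the revealed part of the second law falls short of the first law. The laws can agree only if $f_j(u',A_j)=T$. This requires $|T|\le|A_j|\le n/2$, and then has probability at most $(|T|/n)^{|A_j|}\le2^{-an}$. A union bound over the polynomially many choices of $j,u,u'$ gives both properties.

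Now let $i<j$. If $X_i$ is not a parent of $X_j$, the two are independent given the other predecessors of $X_j$. Indeed, those predecessors include $\mathrm{Pa}_j$, and $E_j$ is independent of $(X_1,\dots,X_{j-1})$.

Suppose instead that $X_i$ is a parent of $X_j$. By property 1, the tuple $(X_1,\dots,X_{j-1})$ takes at least $(an/4)^{j-1}>n^{j-2}$ values with positive probability. Two of these values must differ only in coordinate $i$. By property 2, they give different conditional laws for $X_j$, so the test detects the edge. The algorithm therefore outputs $G$. ∎
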